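# Neuron Specialization by Elementary Means: Short Proofs for MLPs on Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abedsoltan, Boix-Adsera, Kalogiannis and Belkin proved two theorems about two-layer ReLU networks on clustered single-index data. Under gradient flow, each neuron aligns with one cluster. Moreover, such networks learn from polynomially many samples, while kernel methods and Recursive Feature Machines do not. We give shorter, elementary proofs of both theorems at full strength. For the first, a differential inequality replaces the center-stable manifold theorem, and a rescaling replaces the a priori estimates on the coupled network. For the second, random signs and Bessel's inequality replace harmonic polynomials and representation theory, while linear interpolation and a union bound replace universal approximation and Rademacher complexity.

## 1 Introduction

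Feature learning is usually studied for targets that depend on one low-dimensional projection of the input. Abedsoltan et al. [1] consider a different situation. The inputs fall into $K$ clusters, and on cluster $c$ the response is

$$y=g(\langle x,v_c\rangle).$$

Each cluster has one relevant direction, but together these directions span $K$ dimensions. The two main theorems of [1] say that a multilayer perceptron (MLP) assigns its neurons to individual clusters, and that it has a sample-complexity advantage over a Recursive Feature Machine (RFM) [2], which uses a single global metric.

**Main contributions.** We reprove both theorems, using two observations.

**(a) Two trajectories suffice to rule out a saddle.** Near a direction that mixes clusters, an explicit quadratic form in the difference of two trajectories grows exponentially. Each line in a certain parallel family therefore contains at most one trapped point.

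**(b) A random sign vector suffices to rule out a kernel.** By rotational invariance, we may place the predictive direction at a random vertex of the cube. The multilinear coefficients of the target are then isotropic in each degree, and the lower bound is a dimension count.

### 1.1 Discussion

The proofs in [1] pass through sixteen lemmas, an auxiliary theorem and a corollary. Ours use six short lemmas and assume no result of [1].

| Step | In [1] | Here |
|---|---|---|
| Saddle avoidance | Center-stable manifold theorem | $\dot Q\ge 2\sigma Q$ and Fubini's theorem |
| Sign of the output weight | Hyperbolic coordinates and two coupled inequalities | $\ddot a=\lVert\nabla\Phi\rVert^2a$ |
| Coupled network | Amplitude bounds and a Gaussian wedge estimate | Continuous dependence on $\varepsilon^2$ |
| Approximation | Density by duality, then diagonalization | Linear interpolation |
| Estimation | Symmetrization, contraction, Gaussian concentration | Union bound |
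| Kernel lower bound | Harmonic projection formulas, irreducibility, Schur's lemma | Bessel's inequality |

We keep the width, norm budget and sample size of [1], and recover its limiting constant in the kernel bound. The appendix of [1] also contains a multi-index upper bound and a width-independent estimation bound. Neither is part of the two theorems, and we do not reprove them.

### 1.2 Prior Work

**Neuron specialization.** The only earlier proofs of these theorems that we know are those of [1]. For the first theorem, we retain its outline: decouple the neurons, examine the stationarity equations, exclude saddles, and use permutation symmetry. For the second, we retain the use of $\mu_c$ as a cluster-dependent bias, the rotational invariance of the RFM metric, and the fact that a bounded nonconstant link is not a polynomial.

**Small initialization.** Early alignment of ReLU neurons was studied by Maennel, Bousquet and Gelly [3]. Dividing the parameters by the initialization scale is a standard device, used for example by Kumar and Haupt [4].

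**Saddle avoidance.** The usual argument invokes the center-stable manifold theorem [5]. Ours adapts the quadratic instability functions of Lyapunov and Chetaev. Applying such a function to pairs of trajectories is a form of the cone condition; see Zgliczyński [6]. Because our linearization is symmetric, we can write the function down directly, with no spectral splitting or invariant manifold.

**Sample complexity.** The polynomial barrier for rotationally invariant kernels is well known [7]. So are dimension lower bounds for linear methods; see Hsu [8], who traces them to Barron, and Abbe, Boix-Adsera and Misiakiewicz [9]. Our lower bound is an instance of that method. Our upper bound combines parameter discretization, as in Barron [10], with the lower-tail estimate for nonnegative variables, as in Maurer [11].

### 1.3 Paper Structure

Section 2 fixes notation and records one Gaussian identity. Section 3 states the theorems and sketches their proofs. Appendix A gives the complete proofs.

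## 2 Preliminaries

Let $d=2K$ and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Cluster $c$ has mean $\mu_c=[e_c;0]$ and predictive direction $v_c=[0;e_c]$. Write $P_c$ for the orthogonal projector onto $\mathcal S_c=\operatorname{span}\{\mu_c,v_c\}$. All networks have the form

$$f_\theta(x)=\sum_{j=1}^m a_j\phi(w_j^\top x),\qquad \phi(t)=\max(t,0).$$

Let $G\sim\mathcal N(0,1)$, with density $\varphi$, and let $\gamma_k=\mathcal N(0,I_k)$. The Hermite polynomials are defined by $e^{tz-t^2/2}=\sum_q \mathrm{He}_q(z)t^q/q!$. The functions $h_q=\mathrm{He}_q/\sqrt{q!}$ form an orthonormal basis of $L^2(\gamma_1)$, and we write $\widehat g_q=\mathbb E[g(G)h_q(G)]$.

The following classical identity serves both theorems.

**Lemma 1 (Gaussian shift).** *Let $f:\mathbb R\to\mathbb R$ be Lipschitz and put $\bar f(b)=\mathbb Ef(b+G)$. For $z\sim\gamma_k$, a unit vector $u\in\mathbb R^k$ and a multi-index $\alpha$,*

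$$\mathbb E\Big[f(b+u^\top z)\prod_i\mathrm{He}_{\alpha_i}(z_i)\Big]=u^\alpha\,\bar f^{(|\alpha|)}(b).$$

*Proof.* Translating $z$ by $t\in\mathbb R^k$ gives $\mathbb E[f(b+u^\top z)e^{t^\top z-\|t\|^2/2}]=\bar f(b+u^\top t)$. Apply $\partial_t^\alpha$ at $t=0$. Gaussian decay justifies differentiating under the expectation. ∎

## 3 Theory

### 3.1 Gradient Flow Assigns Each Neuron to One Cluster

> **Data Setting 1 — Overlapping clusters.** Draw $c$ uniformly from $[K]$ and, independently, $z\sim\gamma_d$. Set $x=\mu_c+z$ and $y=h_3(\langle x,v_c\rangle)$.

> **Training Setup 1 — Population gradient flow.** Both layers follow $\dot\theta=-\nabla\mathcal L(\theta)$, where $\mathcal L(\theta)=\frac12\mathbb E(f_\theta(x)-y)^2$.

> **Initialization 1 — Small weights.** Take $a_j(0)=0$ and $w_j(0)=\varepsilon\omega_j^0$, with the $\omega_j^0$ independent and uniform on $\mathbb S^{d-1}$.

**Theorem 1 (Specialization; [1, Theorem 1]).** *Fix $K,m\ge1$. Almost every draw of $\omega_1^0,\dots,\omega_m^0$ determines labels $J_1,\dots,J_m\in[K]$ with the following property. For each $\delta\in(0,1)$ there are $T_\delta<\infty$ and $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $j\in[m]$,*

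$$\frac{\|(I_d-P_{J_j})w_j(T_\delta)\|}{\|w_j(T_\delta)\|}\le\delta,\qquad\text{equivalently}\qquad\frac{\|P_{J_j}w_j(T_\delta)\|}{\|w_j(T_\delta)\|}\ge\sqrt{1-\delta^2}.$$

*The labels are independent and uniform on $[K]$. They cover $[K]$ with probability at least $1-Ke^{-m/K}$, which is at least $1-\eta$ when $m\ge K\log(K/\eta)$.*

**Proof sketch.** After dividing the parameters by $\varepsilon$, the interaction between neurons carries a factor $\varepsilon^2$. At $\varepsilon=0$, each direction performs gradient ascent on its signed correlation with $y$. There are finitely many critical points of positive value. Each either lies in some $\mathcal S_c$ or, by observation (a), attracts only a null set. See Appendix A.1.

### 3.2 Specialized Networks Learn From Polynomially Many Samples, and Global Kernels Do Not

> **Data Setting 2 — Separated clusters.** Fix a nonconstant $L$-Lipschitz function $g$ with $|g|\le G_0$, independent of $K$. Draw $c$ uniformly from $[K]$ and, independently, $z\sim\gamma_K$. Set $x=[e_c;z]$ and $y=f^\star(x)=g(z_c)$.

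Write $R(f)=\|f-f^\star\|^2_{L^2(P_x)}$, and let $R_n(f)$ be the mean squared error on $n$ independent samples. A network is *cluster-specialized* if it is a sum $\sum_cF_c$, where $F_c$ has all its hidden weights in $\mathcal S_c$ and vanishes on the other clusters.

> **Training Setup 2 — Constrained empirical risk minimization.** The estimator $\widehat f_{\rm MLP}$ is any minimizer of $R_n$ over
> $$\mathcal F_{B,m}=\Big\{f_\theta:\ \|\theta\|_{\rm F}^2:=\tfrac12\sum_{j=1}^m\big(a_j^2+\|w_j\|^2\big)\le B\Big\}.$$

> **Training Setup 3 — Kernel regression and RFM.** Let $\mathcal K$ be a rotationally invariant kernel. Put $M=\mathbb E[\nabla f^\star\nabla f^{\star\top}]$, where the gradient is taken along the support, so that $\nabla f^\star=g'(z_c)v_c$ on cluster $c$. For $\rho\ge0$, put $M_\rho=M+\rho I_d$. The estimators $\widehat f_{\rm Kernel}$ and $\widehat f_{\rm RFM}$ are kernel ridge regression with kernels $\mathcal K(x,x')$ and $\mathcal K(M_\rho^{1/2}x,M_\rho^{1/2}x')$, respectively, and with any ridge parameter $\lambda_n\ge0$.

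**Theorem 2 (Sample-complexity gap; [1, Theorem 2]).** *Assume Data Setting 2. Put $m_K=\lceil K^{9/8}\rceil$ and $B_K=K^{9/8}$, and let $K\to\infty$.*

1. *There are cluster-specialized networks $F^{(K)}\in\mathcal F_{B_K,m_K}$ with $R(F^{(K)})\to0$.*
2. *If $n_K=\Omega(K^7)$, then the estimator over $\mathcal F_{B_K,m_K}$ satisfies $\mathbb ER(\widehat f_{\rm MLP})\to0$.*
3. *If $n_K=O(K^A)$ for a fixed $A<\infty$, then for every sequence $\rho_K\ge0$ and each $\widehat f\in\{\widehat f_{\rm Kernel},\widehat f_{\rm RFM}\}$,*
$$\liminf_{K\to\infty}\mathbb ER(\widehat f)\ge\sum_{q>A}\widehat g_q^{\,2}>0.$$

**Proof sketch.** Interpolate $g$ linearly, keeping the interpolant constant outside an interval. Its slope changes sum to zero, so the neurons for one cluster cancel on all the others. Rounding the parameters then reduces estimation to a finite class. For the lower bound, a kernel predictor lies in an $n$-dimensional space determined by the inputs. By observation (b), that space captures on average at most a fraction $n/\binom Kq$ of the multilinear energy of degree $q$. See Appendix A.2.

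## A Proofs for Section 3

### A.1 Proof of Theorem 1

We give the main argument first. It relies on Lemma 3, which is proved afterwards.

Let $\Phi(w)=\mathbb E[y\,\phi(w^\top x)]$. For a unit vector $\omega$, put $b_c=\langle\omega,\mu_c\rangle$ and $r_c=\langle\omega,v_c\rangle$. Since $\bar\phi''=\varphi$, applying Lemma 1 on each cluster gives

$$\Phi(\omega)=-\frac1{K\sqrt6}\sum_{c=1}^Kb_c\varphi(b_c)\,r_c^3.\tag{1}$$

Thus $\Phi$ is a nonzero analytic function on the connected sphere, and its zero set there is null. It is positively homogeneous of degree one, so it is smooth with bounded gradient on $\mathbb R^d\setminus\{0\}$.

*Proof of Theorem 1.* **Rescaling.** Up to a constant, $\mathcal L=-\mathcal C+\mathcal I$, where

$$\mathcal C(\theta)=\sum_ja_j\Phi(w_j),\qquad \mathcal I(\theta)=\tfrac12\mathbb Ef_\theta(x)^2.$$

On the open set $\Omega$ where all $w_j\ne0$, the function $\mathcal C$ is smooth. The function $\mathcal I$ is $C^1$ there by dominated convergence, because $x$ has a density. Solutions therefore exist and extend while they remain in a compact subset of $\Omega$. What follows applies to every solution.

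The functions $\mathcal C$ and $\mathcal I$ are homogeneous of degrees two and four. Hence $\vartheta=\theta/\varepsilon$ satisfies

$$\dot\vartheta=\nabla\mathcal C(\vartheta)-\varepsilon^2\nabla\mathcal I(\vartheta),\qquad\vartheta(0)=\big((0,\omega_j^0)\big)_{j\le m}.\tag{2}$$

**The equation at $\varepsilon=0$.** Each neuron separately solves $\dot a=\Phi(w)$, $\dot w=a\nabla\Phi(w)$, starting from $(0,\omega^0)$. Euler's identity gives $\|w\|^2=1+a^2$. The vector field grows at most linearly, so the solution exists for all time.

Almost surely $\zeta:=\operatorname{sign}\Phi(\omega^0)\ne0$. Since

$$\ddot a=\|\nabla\Phi(w)\|^2a,\qquad a(0)=0,\qquad\dot a(0)=\Phi(\omega^0),$$

the function $\zeta a$ is initially increasing and is convex while positive. Thus $\zeta a(t)\ge|\Phi(\omega^0)|\,t$ for all $t\ge0$. Writing $\nabla_{\mathbb S}$ for the spherical gradient, the direction $\omega=w/\|w\|$ obeys

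$$\dot\omega=\frac{|a|}{\sqrt{1+a^2}}\,\nabla_{\mathbb S}(\zeta\Phi)(\omega).$$

The scalar factor tends to one, so $\omega$ traverses the entire forward gradient-ascent trajectory of $\zeta\Phi$. By Lemma 3, applied to both signs, $\omega$ almost surely converges to a unit vector in some $\mathcal S_{J(\omega^0)}$. Put $J_j=J(\omega_j^0)$. Choose $T_\delta$ so that, at that time, each of the $m$ directions is within $\delta/2$ of its plane $\mathcal S_{J_j}$.

**Small $\varepsilon$.** The closed $\frac12$-neighborhood of the $\varepsilon=0$ trajectory on $[0,T_\delta]$ is a compact subset of $\Omega$. On it, $\nabla\mathcal C$ is Lipschitz and $\nabla\mathcal I$ is bounded. By Grönwall's inequality, a solution of (2) stays within $O(\varepsilon^2)$ of the $\varepsilon=0$ solution until it exits this neighborhood or reaches time $T_\delta$. For small $\varepsilon$ it therefore cannot exit, and its directions at time $T_\delta$ are within $\delta$ of their planes. These are also the directions of the $w_j(T_\delta)$. The two displayed forms of the conclusion are equivalent by Pythagoras.

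**Labels.** The $J_j$ are independent because the $\omega_j^0$ are. Permuting the clusters preserves $\Phi$ and the uniform measure, so each label is uniform. Some cluster is missed with probability at most $K(1-1/K)^m\le Ke^{-m/K}$. ∎

#### A.1.1 A Saddle Traps at Most One Point on Each Line

**Lemma 2 (Two trajectories separate).** *Let $V$ be a $C^1$ vector field near the origin of a Euclidean space. Suppose that $H=DV(0)$ is symmetric and that $\langle e,He\rangle>0$ for some $e$. Then there is a closed ball $U$ about the origin such that the points whose forward trajectories remain in $U$ form a null set.*

*Proof.* Choose $\sigma>0$ so that $H_\sigma=H-\sigma I$ is invertible and $\langle e,H_\sigma e\rangle>0$. Choose $U$ so that $\|DV-H\|\le1/\|H_\sigma^{-1}\|$ on $U$.

Let $\xi$ be the difference of two trajectories that remain in $U$. By the mean value inequality, $\dot\xi=H\xi+\eta$ with $\|\eta\|\le\|H_\sigma\xi\|$. Hence $Q=\langle\xi,H_\sigma\xi\rangle$ satisfies

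$$\tfrac12\dot Q=\langle H_\sigma\xi,\ \sigma\xi+H_\sigma\xi+\eta\rangle\ge\sigma Q.$$

If $\xi(0)$ were a nonzero multiple of $e$, we would have $Q(t)\ge e^{2\sigma t}Q(0)\to\infty$, although $\xi$ is bounded. So each line parallel to $e$ contains at most one trapped point. The trapped set is closed, and by Fubini's theorem it is null. ∎

#### A.1.2 Gradient Ascent Selects One Cluster

**Lemma 3 (One cluster survives).** *Fix $\zeta\in\{\pm1\}$. From almost every unit vector with $\zeta\Phi>0$, spherical gradient ascent on $\zeta\Phi$ converges to a point of some $\mathcal S_c$. The limit has nonzero components along both $\mu_c$ and $v_c$.*

*Proof.* By (1), $\zeta\Phi$ agrees on the sphere with the function

$$\Psi(b,r)=\sum_cs(b_c)r_c^3\quad\text{on }\mathbb R^d,\qquad s(t)=-\frac{\zeta\,t\varphi(t)}{K\sqrt6}.$$

**Convergence.** Let $p=(b,r)$ be a spherical critical point with $\Psi(p)>0$. The equation $\nabla\Psi(p)=\lambda p$ reads

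$$s'(b_c)r_c^3=\lambda b_c,\qquad3s(b_c)r_c^2=\lambda r_c.$$

The second equation gives $\lambda\|r\|^2=3\Psi(p)$, so $\lambda>0$. Call $c$ *active* if $r_c\ne0$. For inactive $c$, the first equation gives $b_c=0$. For active $c$, the identity $ts'(t)=(1-t^2)s(t)$ yields

$$3s(b_c)r_c=\lambda,\qquad(1-b_c^2)r_c^2=3b_c^2.\tag{3}$$

Thus $0<|b_c|<1$, and both $|r_c|$ and $|s(b_c)|$ are strictly increasing functions of $|b_c|$. By the first equation of (3), all active clusters share one value of $|b_c|$. Given their number, the constraint $\|p\|=1$ determines that value. So there are finitely many such points $p$.

The limit set of a gradient trajectory on a compact manifold is nonempty, connected, and consists of critical points (LaSalle's principle). Since $\Psi$ is nondecreasing along trajectories, every trajectory that starts with $\Psi>0$ converges to one of these points.

**Mixed limits.** Suppose that $p$ has two active clusters $c\ne c'$. Near $p$, parametrize the sphere by $\omega=u+\sqrt{1-\|u\|^2}\,p$ with $u\in p^\perp$. Let $\Pi$ project onto $p^\perp$. The flow becomes

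$$\dot u=\Pi\nabla\Psi(\omega)-\langle\omega,\nabla\Psi(\omega)\rangle u.$$

Its Jacobian at $u=0$ is the symmetric operator $H=\Pi\nabla^2\Psi(p)\Pi-\lambda I$ on $p^\perp$. By (3), $\partial_{r_c}^2\Psi(p)=6s(b_c)r_c=2\lambda$, and likewise for $c'$. Also $\partial_{r_c}\partial_{r_{c'}}\Psi=0$. Therefore $e=r_{c'}v_c-r_cv_{c'}\in p^\perp$ satisfies

$$\langle e,He\rangle=\lambda\|e\|^2>0.$$

A trajectory converging to $p$ lies in the null set of Lemma 2 at some integer time. The flow maps are diffeomorphisms, so its starting point lies in a countable union of null sets. Hence almost every limit has exactly one active cluster, for which $b_c,r_c\neq0$. ∎

### A.2 Proof of Theorem 2

We treat approximation, estimation and the kernel bound in turn, and then combine them. Throughout, $K\ge2$, and implied constants depend only on $L$ and $G_0$.

#### A.2.1 Linear Interpolation Gives a Specialized Network

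**Lemma 4 (Approximation).** *For each integer $N\ge1$, there is a cluster-specialized network $F$ of width $K(2N^2+2)$ with $\|\theta\|_{\rm F}^2=O(KN^4)$ and $R(F)\le(L^2+4G_0^2)/N^2$.*

*Proof.* Let $p_N$ interpolate $g$ linearly at the knots $t_k=k/N$, $|k|\le N^2$, and extend it by constants outside $[-N,N]$. Then

$$p_N(t)=g(-N)+\sum_k\beta_k\phi(t-t_k),\qquad|\beta_k|\le2L,\qquad\sum_k\beta_k=0,$$

where $\beta_k$ is the change of slope at $t_k$. Let $F=\sum_cF_c$, with

$$F_c(x)=g(-N)\,\phi(\mu_c^\top x)+\sum_k\beta_k\,\phi\big((v_c-t_k\mu_c)^\top x\big).$$

On cluster $c$, this equals $p_N(z_c)$. On any other cluster, it equals $\sum_k\beta_k\phi(z_c)=0$. Each neuron contributes $O(N^2)$ to $\|\theta\|_{\rm F}^2$.

Finally, $|p_N-g|$ is at most $L/N$ on $[-N,N]$ and at most $2G_0$ elsewhere, and $\mathbb P(|G|>N)\le N^{-2}$. ∎

#### A.2.2 A Union Bound Controls the Estimation Error

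The loss is unbounded, but we only need to prevent the empirical risk from being too small. For a nonnegative loss, a second moment suffices for this.

**Lemma 5 (Estimation).** *Let $m=m_K$ and $B=B_K$. For every $F\in\mathcal F_{B,m}$,*

$$\mathbb ER(\widehat f_{\rm MLP})\le4R(F)+O\Big(K^{-7/4}+K^{53/16}\sqrt{\tfrac{\log K}n}\Big).$$

*Proof.* Round every parameter toward zero to a multiple of $K^{-3}$. This sends each $f\in\mathcal F_{B,m}$ to an element $\tilde f$ of a finite set $\mathcal G\subset\mathcal F_{B,m}$, with

$$\log|\mathcal G|=O(md\log K)=O(K^{17/8}\log K).$$

By Cauchy–Schwarz,

$$|f(x)-\tilde f(x)|\le\sum_j\big(|a_j-\tilde a_j|\,\|w_j\|+|\tilde a_j|\,\|w_j-\tilde w_j\|\big)\|x\|\le\frac{\sqrt{2Bm(d+1)}}{K^3}\,\|x\|.$$

Since $\mathbb E\|x\|^2=K+1$, the right side has mean square $\kappa=O(K^{-7/4})$.

For a unit vector $\omega$, the variable $\omega^\top x$ is Gaussian on each cluster, with mean in $[-1,1]$ and variance at most one. Its $L^4$ norm is thus at most $3$. As $\sum_j|a_j|\|w_j\|\le B$, every $f\in\mathcal F_{B,m}$ satisfies $\|f-f^\star\|_{L^4}\le D:=3B+G_0$.

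Apply $e^{-v}\le1-v+v^2/2$, valid for $v\ge0$, to the loss $\ell=(f-f^\star)^2$. For $t>0$ this gives $\mathbb Ee^{-t\ell}\le e^{-tR(f)+t^2D^4/2}$. By independence,

$$\mathbb Ee^{tn(R(f)-R_n(f))}\le e^{nt^2D^4/2}.$$

Summing over $\mathcal G$ and using Jensen's inequality,

$$\Gamma:=\mathbb E\max_{f\in\mathcal G}\big(R(f)-R_n(f)\big)\le\inf_{t>0}\Big(\frac{\log|\mathcal G|}{tn}+\frac{tD^4}2\Big)=D^2\sqrt{\frac{2\log|\mathcal G|}n}.$$

The last expression is $O\big(K^{53/16}\sqrt{\log K/n}\big)$.

Now let $\tilde f$ be the rounding of $\widehat f=\widehat f_{\rm MLP}$. Using $(a+b)^2\le2a^2+2b^2$ twice, and then $R_n(\widehat f)\le R_n(F)$, we obtain

$$
\begin{aligned}
\mathbb ER(\widehat f)&\le2\,\mathbb ER(\tilde f)+2\kappa\le2\,\mathbb ER_n(\tilde f)+2\Gamma+2\kappa\\
&\le4\,\mathbb ER_n(\widehat f)+2\Gamma+6\kappa\le4R(F)+2\Gamma+6\kappa.\qquad∎
\end{aligned}
$$

#### A.2.3 Random Signs Defeat Every Small Subspace

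For a unit vector $u\in\mathbb R^K$, write $g_u(z)=g(u^\top z)$.

**Lemma 6 (Dimension count).** *Let $W\subset L^2(\gamma_K)$ be a subspace of dimension at most $n$, and let $u$ be uniform on $\{\pm K^{-1/2}\}^K$. Then*

$$\mathbb E_u\operatorname{dist}(g_u,W)^2\ge\sum_{q\ge0}\widehat g_q^{\,2}\,\frac{q!}{K^q}\left(\binom Kq-n\right)_+.\tag{4}$$

*Proof.* The monomials $z^S=\prod_{i\in S}z_i$, for $S\subseteq[K]$, are orthonormal. For $q\le K$, let $T_qf=(\langle f,z^S\rangle)_{|S|=q}\in\mathbb R^{\binom Kq}$. By Bessel's inequality,

$$\operatorname{dist}(g_u,W)^2\ge\sum_{q\le K}\operatorname{dist}(T_qg_u,T_qW)^2.$$

Lemma 1 gives $\langle g_u,z^S\rangle=\bar g^{(q)}(0)\,u^S$ when $|S|=q$. Its one-dimensional case gives $\bar g^{(q)}(0)=\sqrt{q!}\,\widehat g_q$. Distinct products of random signs are orthogonal, so

$$\mathbb E_u\big[(T_qg_u)(T_qg_u)^\top\big]=\widehat g_q^{\,2}\,\frac{q!}{K^q}\,I.$$

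The mean squared distance from $T_qg_u$ to $T_qW$ is therefore this scalar times the codimension of $T_qW$. That codimension is at least $\big(\binom Kq-n\big)_+$. ∎

*Proof of Theorem 2.* Take $N=\lceil\log K\rceil$ in Lemma 4. The resulting network lies in $\mathcal F_{B_K,m_K}$ for all large $K$, and its risk tends to zero. Taking the zero network for the remaining $K$ proves part 1. When $n_K=\Omega(K^7)$, the error term in Lemma 5 is of order at most $K^{-3/16}\sqrt{\log K}$. This proves part 2.

For part 3, note that

$$M=\frac{\mathbb E[g'(G)^2]}K\operatorname{diag}(0,I_K).$$

Both kernels in Training Setup 3 are therefore invariant under $\operatorname{diag}(I_K,O)$, for every rotation $O$ of $\mathbb R^K$ and every $\rho\ge0$. Let $\mathcal K'$ be either kernel. Fix a cluster $c$, and let $W$ consist of the square-integrable linear combinations of the functions

$$z\mapsto\mathcal K'(x_i,[e_c;z]),\qquad1\le i\le n.$$

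Kernel ridge regression returns a linear combination of the $\mathcal K'(x_i,\cdot)$. Its restriction to cluster $c$ thus either lies in $W$ or has infinite error. In both cases, its squared error on that cluster is at least $\operatorname{dist}(g_{e_c},W)^2$.

Rotating the Gaussian part of every training input by $O$ preserves the law of the inputs. It replaces $W$ by its image under the isometry $f\mapsto f(O^\top\cdot)$, which sends $g_u$ to $g_{Ou}$. Hence $\mathbb E\operatorname{dist}(g_u,W)^2$ is the same for every unit vector $u$. We may therefore replace $e_c$ by a random vertex of the cube, independent of the sample. Applying Lemma 6 and averaging over $c$ shows that $\mathbb ER(\widehat f)$ is at least the right side of (4).

If $n_K=O(K^A)$, each term of (4) with $q>A$ tends to $\widehat g_q^{\,2}$. By Fatou's lemma,

$$\liminf_{K\to\infty}\mathbb ER(\widehat f)\ge\sum_{q>A}\widehat g_q^{\,2}.$$

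If this sum vanished, the continuous function $g$ would be a polynomial. That is impossible, because $g$ is bounded and nonconstant. ∎
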